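# The Value of Order in Teaching Randomized Learners Without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a teacher without feedback can gain by choosing the order of its examples. The learners search for a consistent hypothesis by an arbitrary reversible random walk. The randomized learners of Balbach and Zeugmann are the case of the complete graph. Let $1/\kappa$ be the least probability, over all wrong hypotheses, that the walk started at the target visits that hypothesis before it returns, and let $\lambda=\ln(4\kappa)$.

First, for every memory size, any teacher can be replaced by independent random lessons, of length proportional to the memory, at the cost of a factor $O(\lambda)$ in expected teaching time. Second, for memoryless learners independent examples lose only a factor $O(\lambda/\ln(1+\lambda))$. Third, this bound is attained on *every* graph of bounded degree. On tori, for instance, the gain from order is unbounded in dimensions one and two and bounded in every higher dimension. Finally, a greedy algorithm finds a cyclic teacher within a factor $O(\log N)$ of the optimum on every graph with $N$ hypotheses, which is best possible unless $\mathcal P=\mathcal{NP}$. For the learners of Balbach and Zeugmann its ratio is a constant independent of the memory size.

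## 1 Introduction

A teacher who cannot observe the student makes two kinds of decisions: how often each example is shown, and in which order. The first kind is captured by a probability distribution from which examples are drawn independently. The second kind turns a collection of examples into a curriculum. We ask how much the second kind is worth.

In the teaching dimension model of Shinohara and Miyano [17] and Goldman and Kearns [11], the teacher supplies a set of examples, so order plays no role. Balbach and Zeugmann [4] list sensitivity to order, to memory size, and to feedback among the properties a teaching model should have. They proposed two models with this aim. In the first, the learner moves between neighboring hypotheses of a graph [1]. In the second, it remembers a bounded number of examples and, when refuted, jumps to a uniformly random consistent hypothesis [2, 5]. Later, Chen *et al.* [6] studied learners that prefer nearby hypotheses. For gradient-based learners, Cornacchia and Mossel [7] proved that a curriculum can help with parities.

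Our starting point is the study of memoryless randomized learners without feedback by Balbach and Zeugmann [3]. They show that an optimal sequence of examples exists and that its teaching time is $\mathcal{NP}$-hard to determine. They give an inefficient approximation algorithm, and they prove that the natural greedy teacher can be off by an unbounded factor. These results do not say how much is gained by finding a good sequence. Nor do they cover larger memories or learners that revise their hypotheses locally.

We treat these questions in a model that combines the neighborhood graph of [1] with the randomization of [2, 3]. A refuted learner follows a reversible random walk on the concept class until it is consistent with the examples it remembers (Sect. 2). The value of order turns out to be governed by one parameter $\kappa$ of the walk, a normalized effective resistance. We write $\lambda=\ln(4\kappa)$.

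For memory size $\mu$, we show that any teacher can be replaced by one that draws lessons of fewer than $4\mu$ examples independently. The teaching time grows by a factor $O(\lambda)$, and the hidden constant depends neither on the class nor on $\mu$ (Sect. 3). Without reversibility the loss can be linear in the number of hypotheses.

Our main result concerns memoryless learners (Sect. 4). Fix a graph of maximum degree $D$ and a target vertex. Let $\Gamma$ be the largest factor by which the best teacher beats the best independent sampling, over all concept classes placed on this graph. Then
$$
\frac{\lambda}{128\,\ln(D+\lambda)}\ \le\ \Gamma\ \le\ \frac{2080\,\lambda}{\ln(1+\lambda)} .
$$
The upper bound holds for all reversible walks. For bounded degree the two bounds agree up to a constant, graph by graph. Hence on a family of such graphs a curriculum can help by an unbounded factor exactly when the resistances are unbounded, which is the finite form of recurrence.

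The same analysis yields a greedy teacher with a guarantee (Sect. 5). For every fixed memory size it runs in polynomial time and has ratio $O(\log N)$ on graphs with $N$ vertices. For the learners of [2, 3] its ratio is an absolute constant.

The closest mathematical work that we know lies outside learning theory. Florescu, Peres and Rácz [9] move mass through a graph by toppling single vertices, which corresponds to examples refuting one hypothesis each. They estimate the optimal number of moves on lattices, trees and other families. Oswald and Zhou [16] bound the convergence rates of randomly reordered Gauss–Seidel methods in terms of the spectrum. For Gibbs samplers, He *et al.* [12] show that the update order can matter by polynomial factors. Gaitonde and Mossel [10] bound the mixing time of the random order by a polynomial in the number of sites and the mixing time of any fixed scan, times the logarithm of the inverse of the least stationary probability. Like these methods, our learners apply orthogonal projections. They also obey a maximum principle, and this is what gives a comparison that is linear in the optimal time and independent of the number of examples. The classical tools that we use are credited where they appear.

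## 2 Preliminaries

### 2.1 Notations

Let $X$ be a finite instance space and $\mathcal C\subseteq 2^X$ a class of $N\ge2$ concepts. We fix a target $c^*\in\mathcal C$ and put $H=\mathcal C\setminus\{c^*\}$. An *example* is an instance labeled according to $c^*$. For an example $z$, let $S(z)\subseteq H$ be the set of concepts that $z$ refutes.

Any family of subsets of $H$ that includes all singletons can be realized as the family of the sets $S(z)$. Take one instance for each set, let $c^*=X$, and let $h$ omit the instances of the sets containing $h$. The singletons make the concepts distinct.

Vectors and matrices are indexed by $H$. We write $a\cdot b$ for the standard inner product, $|a|_1$ for the $\ell_1$-norm, and $e_h$ for a unit vector. Inequalities, and products and quotients of two vectors, are meant entrywise.

A *network* is a connected loopless undirected graph on $\mathcal C$ with positive edge weights $w(h,h')$, where $w=0$ on non-edges. We call it simply a *graph* if all edge weights are $1$. Put $d(h)=\sum_{h'\in\mathcal C}w(h,h')$ and $d_*=d(c^*)$. The *walk* steps from $h$ to $h'$ with probability $w(h,h')/d(h)$. Up to idle steps, every finite irreducible reversible Markov chain has this form. For the standard facts about networks used below, see [14, Chapters 9 and 10].

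Let $R$ be the largest effective resistance between $c^*$ and another vertex, and set
$$
\kappa=d_*R,\qquad \lambda=\ln(4\kappa),\qquad \Lambda=\frac{\lambda}{\ln(1+\lambda)} .
$$
Then $1/\kappa$ is the minimum over $h\in H$ of the probability that the walk from $c^*$ visits $h$ before returning to $c^*$. Thus $\kappa,\lambda,\Lambda\ge1$. Every graph has $\kappa<N^2$. We use three examples.

- The complete graph has $\kappa<2$.
- For fixed $k$, the torus $\mathbb Z_n^k$ has $\kappa=\Theta(n)$ if $k=1$, $\kappa=\Theta(\log n)$ if $k=2$, and $\kappa=\Theta(1)$ if $k\ge3$.
- Join two monomials in $\{0,1,*\}^n$ if they differ in one position. The expected time to get from distance $j$ to distance $j-1$ from the target is at most $2nN/\big(j\binom nj2^j\big)\le 2^{1-j}N$. So all expected hitting times are at most $2N$, and the commute time identity gives $\kappa\le4$.

A network is *symmetric* if for every $h\in H$ some automorphism exchanges $h$ and $c^*$. All three examples are symmetric.

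### 2.2 The Teaching Model

In each round the learner receives one example and updates its hypothesis.

**The Learner.** The learner is given by a network and a memory size $\mu\ge1$. It is *memoryless* if $\mu=1$. Its memory is initially empty, and one round works as follows.

> *Input:* Hypothesis $h$, list $Z$ of remembered examples, new example $z$.
>
> 1. Append $z$ to $Z$ and keep only the last $\mu$ entries.
> 2. **while** some example in $Z$ refutes $h$ **do** move $h$ by one step of the walk.

The learner is consistent with its memory. It changes its hypothesis only when the new example refutes it, and so it never leaves the target.

**The Teacher.** A teacher $T$ is a sequence $z_1,z_2,\dots$ of examples. The sequence may be random, but it is independent of the learner's choices. It is *i.i.d.* if the examples are independent and identically distributed. It is *cyclic* if it repeats a fixed finite list. Since the teacher never sees the hypothesis, we require it to cope with every initial one.

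**Definition 1.** *Let $\tau$ be the number of rounds until the hypothesis is $c^*$. The* teaching time *of $T$ is $E_T=\max_{h\in H}\mathbb E_h[\tau]$, where $h$ is the initial hypothesis. Let $E_\mu=\inf_TE_T$ for memory size $\mu$. Let $E^{\mathrm{iid}}$ be the infimum over i.i.d. teachers for $\mu=1$. The* value of order *of a network with a target vertex is*
$$
\Gamma=\sup\ E^{\mathrm{iid}}/E_1 ,
$$
*where the supremum ranges over all assignments of distinct concepts to the vertices.*

To *sweep* a set $S\subseteq H$ means to run the walk until it is outside $S$. In round $t$ the learner sweeps the union of the sets $S(z)$ over the examples $z$ in its memory. For a list of sets, let $\varphi_h$ be the probability of not being at $c^*$ after starting at $h$ and sweeping these sets in turn.

**Lemma 2.**

*(a) Enlarging sets of the list, or inserting further sets, does not increase $\varphi_h$.*

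*(b) If the network is symmetric, then $\varphi_h\le\frac2N\sum_{h'\in H}\varphi_{h'}$ for all $h\in H$.*

*Proof.* Draw the trajectory $W_0,W_1,\dots$ of the walk in advance, up to its first visit to $c^*$. Represent the learner by a pointer into this trajectory. Sweeping $S$ moves the pointer from $i$ to $\min\{j\ge i\mid W_j\notin S\}$. By the strong Markov property this produces the correct process. The new position is at least $i$, and it is monotone in $i$ and in $S$. This proves (a).

For (b), let $W_0$ be uniform on $\mathcal C$. By symmetry the walk visits $h$ before $c^*$ with probability $1/2$. From that visit on it is a walk started at $h$. A pointer started at $0$ never overtakes one started at that visit. So the former fails with probability at least $\varphi_h/2$. $\square$

*Remark.* On the complete graph, the first consistent hypothesis that the walk meets is uniform among the consistent ones. Our learner is then the learner of [2], and for $\mu=1$ that of [3]. Those papers start from a special hypothesis *init* that every example refutes. From the first round on, this is equivalent to a uniform start. By Lemma 2(b), the teaching time of any $T$ in their sense lies between $E_T/2$ and $E_T$. The same holds for a uniform start on any symmetric network. So our comparisons carry over to these conventions up to a factor $2$.

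## 3 Teaching in Random Order

In this section we show that, for every memory size, short lessons drawn independently are nearly as good as any teacher. We first describe the learner by linear algebra.

Let $L$ be the matrix with $L(h,h)=d(h)$ and $L(h,h')=-w(h,h')$ for distinct $h,h'\in H$. It is positive definite. For $S\subseteq H$, let $G_S$ be the inverse of the $S\times S$ submatrix of $L$, padded with zeros. Put $G=G_H$. Then $G_S(h,h')\,d(h')$ is the expected number of visits to $h'$ by the walk from $h$ before it leaves $S$. Moreover, $G(h,h)$ is the effective resistance between $h$ and $c^*$, and $0\le G_S(h,h')\le G(h,h')\le R$.

The vector $\rho(h)=w(h,c^*)$ satisfies $G\rho=\mathbf 1$ and $|\rho|_1=d_*$.

For $\delta\ge0$, the *potential* $G\delta$, extended by $0$ at $c^*$, is harmonic at all vertices of $H$ outside the support of $\delta$. This gives the *maximum principle*: if $s\ge0$ and $G\delta\le s$ on the support of $\delta$, then $G\delta\le s$ everywhere.

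We describe the learner by the vector $\delta\ge0$ of the probabilities of the wrong hypotheses, so that $|\delta|_1$ is the probability of failure. Define
$$
\langle a,b\rangle=a\cdot Gb,\qquad \|a\|^2=\langle a,a\rangle ,
$$
and call $\|a\|^2$ the *energy* of $a$. For $\delta\ge0$ we have $|\delta|_1=\langle\rho,\delta\rangle$. Since $\|\rho\|^2=d_*$ and all entries of $G$ are at most $R$,
$$
|\delta|_1\le\sqrt{d_*}\,\|\delta\|\qquad\text{and}\qquad\|\delta\|\le\sqrt R\,|\delta|_1 .\tag{1}
$$

Let $P_S$ be the nonnegative matrix that maps $\delta$ to the result of sweeping $S$. The next lemma is the finite form of a classical fact about balayage (cf. [13]).

**Lemma 3.** *We have $GP_S=G-G_S$. In particular, $P_S$ is an orthogonal projection with respect to $\langle\cdot,\cdot\rangle$, and $GP_S\delta\le G\delta$ for all $\delta\ge0$.*

*Proof.* We show $P_S\delta=\delta-LG_S\delta$. On $S$ both sides vanish. A vertex $h'\in H\setminus S$ keeps its own mass. A vertex $h\in S$ is visited $(G_S\delta)(h)\,d(h)$ times in expectation, and therefore sends the mass $(G_S\delta)(h)\,w(h,h')$ to $h'$. These contributions add up to $-(LG_S\delta)(h')$.

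Multiplying by $G$ gives the formula. Since $G-G_S$ is symmetric, $P_S$ is self-adjoint. Clearly $P_S^2=P_S$. $\square$

A good teacher reduces $|\delta|_1$, whereas projections are best analyzed by their effect on $\|\delta\|$. Passing from one to the other by (1) costs a factor $\sqrt\kappa$. The maximum principle avoids this loss.

**Lemma 4.** *Let $A$ be a nonnegative matrix with $GA\le G$ and $|Ae_h|_1\le1/16$ for all $h\in H$. Then $\langle\delta,A\delta\rangle\le\frac12\|\delta\|^2$ for all $\delta\ge0$.*

*Proof.* Let $u=G\delta$. For $s\ge0$, let $\delta^s$ agree with $\delta$ where $u\le s$ and be zero elsewhere. On the support of $\delta^s$ we have $G\delta^s\le u\le s$. Hence $G\delta^s\le s$ everywhere. We split the sum
$$
\langle\delta,A\delta\rangle=\sum_{h,h'}\delta(h')\,(GA)(h',h)\,\delta(h).
$$
The terms with $u(h')\le4u(h)$ contribute
$$
\sum_h\delta(h)\,\big(G\delta^{4u(h)}\big)\cdot(Ae_h)\ \le\ \sum_h\delta(h)\,\frac{4u(h)}{16}\ =\ \frac{\|\delta\|^2}4 .
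$$
In the other terms $u(h)<u(h')/4$. Since $GA\le G$, they contribute at most
$$
\sum_{h'}\delta(h')\,\big(G\delta^{u(h')/4}\big)(h')\ \le\ \frac{\|\delta\|^2}4 .\qquad\square
$$

A learner with memory profits from seeing certain examples together. We therefore randomize the order of short blocks.

**Definition 5.** *A* lesson *is a palindrome $y$ of at least one and at most $4\mu-3$ examples. Its length is $|y|$. By $P_y$ we denote the matrix describing the effect of $y$ on a learner whose memory is initially empty.*

For $\mu=1$ a lesson is a single example. When lessons are concatenated, examples left in the memory only enlarge the swept sets. By Lemma 2(a), the product of the matrices $P_y$ thus gives an upper bound on the probability of failure.

While the memory fills up, the swept sets increase. Since $P_{S'}P_S=P_{S'}$ for $S\subseteq S'$, the matrix $P_y$ is the product of the projections belonging to the windows of $\min\{\mu,|y|\}$ consecutive examples of $y$. The sets of these windows form a palindrome. So $P_y=B^*B$ for a product $B$ of projections, where $B^*$ is the adjoint for $\langle\cdot,\cdot\rangle$. Therefore $P_y$ is self-adjoint, with spectrum in $[0,1]$.

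**Lemma 6.** *Let $T$ be a teacher with $E_T<\infty$, and let $\theta=544E_T$. There is a random lesson $y$ of a fixed length $\ell\le\theta/4$ such that*
$$
\mathbb E\,\|P_y\delta\|^2\le(1-\ell/\theta)\,\|\delta\|^2\qquad\text{for all }\delta\ge0 .
$$

*Proof.* Let $n=\lceil16E_T\rceil\le17E_T$. By Markov's inequality, $T$ fails after $n$ rounds with probability at most $1/16$ from every start. Put $m=\min\{\mu,n\}$, $k=\lceil n/m\rceil$ and $\ell=4m-3$. Then $km\le2n$, and hence $4k\ell\le\theta$.

Set $z_t=z_1$ for $t\le0$. For $i=1,\dots,k$ define the lesson
$$
y_i=\big(z_{(i-2)m+2},\dots,z_{im-1},z_{im},z_{im-1},\dots,z_{(i-2)m+2}\big).
$$
Let $(i-1)m<t\le\min\{im,n\}$. When $z_t$ is presented in the first half of $y_i$, the memory contains every example it would contain in round $t$ under $T$. Thus the list of sets swept by $y_1,\dots,y_k$ arises from that of the first $n$ rounds of $T$ by enlarging and inserting sets. By Lemmas 2(a) and 3, the matrix $A=\mathbb E[P_{y_k}\cdots P_{y_1}]$ satisfies the assumptions of Lemma 4.

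We now compare this product with a sum, by a telescoping argument familiar from subspace correction methods (cf. [19]). Put $\delta_0=\delta$, $\delta_i=P_{y_i}\delta_{i-1}$ and $Q_i=I-P_{y_i}$. Each $Q_i$ is positive semidefinite. Lemma 4 and the Cauchy–Schwarz inequality give
$$
\tfrac12\|\delta\|^2\le\langle\delta,\delta-A\delta\rangle=\mathbb E\sum_i\langle\delta,Q_i\delta_{i-1}\rangle
\le\Big(\mathbb E\sum_i\langle\delta,Q_i\delta\rangle\Big)^{1/2}\Big(\mathbb E\sum_i\langle\delta_{i-1},Q_i\delta_{i-1}\rangle\Big)^{1/2}.
$$
As the spectrum of $P_{y_i}$ lies in $[0,1]$, every vector $x$ satisfies
$$
\langle x,Q_ix\rangle\le\|x\|^2-\|P_{y_i}x\|^2 .
$$
With $x=\delta_{i-1}$, this shows that the last sum is at most $\|\delta\|^2$. With $x=\delta$, we then obtain
$$
\mathbb E\sum_{i=1}^k\big(\|\delta\|^2-\|P_{y_i}\delta\|^2\big)\ge\tfrac14\|\delta\|^2 .
$$
Let $y=y_i$ for a uniformly random $i$. The claim follows from $1/(4k)\ge\ell/\theta$. $\square$

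**Theorem 7.** *For every network, class and memory size, and every teacher $T$ with $E_T<\infty$, there is a teacher $T'$ that presents independent, identically distributed lessons and satisfies*
$$
\Pr\nolimits_h[\tau>t]\le2\sqrt\kappa\,\exp\Big(-\frac{t}{1088\,E_T}\Big)\qquad\text{for all }h\in H,\ t\ge0 .
$$
*In particular, $E_{T'}\le544\,(\lambda+2)\,E_T$.*

*Proof.* Draw the lessons as in Lemma 6. By that lemma and (1), the probability of failure after $j$ lessons is at most $\sqrt\kappa\,e^{-j\ell/(2\theta)}$. Taking $j=\lfloor t/\ell\rfloor$ and using $\ell\le\theta/4$ gives the first claim. The second follows from
$$
\int_0^\infty\min\{1,\,2\sqrt\kappa\,e^{-t/(2\theta)}\}\,dt=\theta(\lambda+2).\qquad\square
$$

So the failure probability under $T'$ decays at the rate $\Omega(1/E_T)$ on every network. The parameter $\kappa$ only affects how long it takes for the decay to begin. Reversibility is essential here.

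**Fact 8.** *Suppose a memoryless learner walks around a directed cycle of $N$ hypotheses, and each wrong hypothesis has one example that refutes it alone, with no other examples available. Then $E_1=N-1$ and $E^{\mathrm{iid}}=(N-1)^2$, although the walk from $c^*$ visits every hypothesis before it returns.*

*Proof.* From the worst start, all $N-1$ wrong hypotheses must be refuted one after the other. Presenting the examples in this order achieves that. Independent examples with probabilities $q_i$ need $\sum_i1/q_i$ rounds in expectation, and the minimum of this sum is $(N-1)^2$. $\square$

## 4 Sharp Bounds for Memoryless Learners

Throughout this section $\mu=1$. We first lower the factor $\lambda$ of Theorem 7 to $\Lambda$. Then we show that no further improvement is possible on any graph of bounded degree.

### 4.1 Shuffled Teachers

Let $T$ be a teacher with $E_T<\infty$ and let $n=\lceil4E_T\rceil$. The *shuffled teacher* $\tilde T$ is the i.i.d. teacher whose examples are distributed like $z_t$, with $t$ uniform in $\{1,\dots,n\}$.

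The idea of the analysis is as follows. Under $T$ the potential decreases from round to round. The decrements of its logarithm, suitably truncated, form a partial partition of unity whose $t$-th member lives on $S(z_t)$. We show that these functions vary slowly. Then we use them as test functions in the linear equation for the time that $\tilde T$ spends in each hypothesis.

In order to have the chain rule, we replace every edge with both ends in $H$ by a unit interval, as in Varopoulos [18]. A vector is extended to these intervals by linear interpolation. Products, quotients and logarithms of such functions are then formed pointwise on the intervals. We orient each edge arbitrarily, write $f'$ for the derivative, and put
$$
\int f=\sum_e w(e)\int_0^1f|_e(s)\,ds .
$$
If $f$ is linear on every edge and $g$ is Lipschitz continuous, then
$$
\int f'g'=\sum_{\{h,h'\}\subseteq H}w(h,h')\big(f(h)-f(h')\big)\big(g(h)-g(h')\big)=(Lf-\rho f)\cdot g .\tag{2}
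$$
Inner products always refer to the values at the vertices.

In the next two lemmas, $\nu\ge0$ is a vector with $|\nu|_1\le4$ whose potential $u=G\nu$ satisfies $u\ge1/d_*$. Then $\rho\cdot u=|\nu|_1\le4$ and $1\le d_*u\le4\kappa$. Hence, by (2),
$$
\int\frac{u'^2}{u}=\int u'\,\big(\ln(d_*u)\big)'=(\nu-\rho u)\cdot\ln(d_*u)\le4\lambda .\tag{3}
$$

The first lemma rests on testing a supersolution against its own reciprocal, a device used by Moser [15].

**Lemma 9.** *Let $S_1,\dots,S_n\subseteq H$ and $\eta=P_{S_n}\cdots P_{S_1}\nu$. There are Lipschitz functions $\psi_1,\dots,\psi_n\ge0$ such that $\psi_t$ vanishes on $H\setminus S_t$ and*
$$
1-\frac{G\eta}{u}\le\sum_t\psi_t\le1,\qquad
\sum_t\int u\,\psi_t'^2\le20\Lambda,\qquad
\sum_t\int\psi_t\,|u'\psi_t'|\le18\Lambda .
$$

*Proof.* Let $\delta_0=\nu$ and $\delta_t=P_{S_t}\delta_{t-1}$, so that $\delta_n=\eta$. Define
$$
f_{-1}=u+u/\lambda,\qquad f_t=G(\delta_t-\eta)+u/\lambda\quad(0\le t\le n).
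$$
By Lemma 3,
$$
f_{-1}\ge f_0\ge\dots\ge f_n=u/\lambda ,
$$
and for $t\ge1$ the difference $f_{t-1}-f_t=G_{S_t}\delta_{t-1}$ vanishes on $H\setminus S_t$.

Put $b=\ln(1+\lambda)$ and $\Delta_t=\ln(f_{t-1}/f_t)\ge0$ for $0\le t\le n$. Then $\sum_{t=0}^n\Delta_t=b$ at every point of every edge and at every vertex. We set $\psi_t=\Delta_t/b$ for $t\ge1$. With $x=1-G\eta/u\in[0,1]$, concavity of the logarithm gives
$$
1\ \ge\ \sum_{t=1}^n\psi_t=\frac{\ln(1+\lambda x)}{b}\ \ge\ x .
$$
This is the first claim.

For every index $s$ we have $Lf_s\ge-\eta$ and $f_s\ge u/\lambda$. Therefore
$$
\frac{u\,(Lf_s-\rho f_s)}{f_s}\ge-\sigma,\qquad\text{where }\sigma=\lambda\eta+\rho u,\quad|\sigma|_1\le4\lambda+4\le8\lambda .
$$
Write $a_s=f_s'/f_s$. Applying (2) to $f=f_s$ and $g=u\Delta_t/f_s$ yields
$$
\int u\,a_s\Delta_t'+\int\Delta_t\,u'a_s-\int u\,\Delta_t\,a_s^2\ \ge\ -\sigma\cdot\Delta_t .
$$
Since $u'a_s\le\frac12(ua_s^2+u'^2/u)$, it follows that
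$$
\int u\,a_s\Delta_t'\ \ge\ \frac12\int u\,\Delta_t\,a_s^2-\frac12\int\Delta_t\frac{u'^2}{u}-\sigma\cdot\Delta_t .
$$
We sum this over $t=0,\dots,n$, once with $s=t-1$ and once with $s=t$. Using (3) and $\sum_t\Delta_t=b$, we get
$$
\begin{aligned}
I_-&:=\sum_{t=0}^n\int u\,a_{t-1}\Delta_t'\ \ge\ \frac12\sum_{t=0}^n\int u\,\Delta_t\,a_{t-1}^2-10\lambda b,\\
I_+&:=\sum_{t=0}^n\int u\,a_t\Delta_t'\ \ge\ \frac12\sum_{t=0}^n\int u\,\Delta_t\,a_t^2-10\lambda b .
\end{aligned}\tag{4}
$$
Now $\Delta_t'=a_{t-1}-a_t$ and $a_{-1}=a_n=u'/u$. So the sum of the two quantities telescopes:
$$
I_-+I_+=\int u\,(a_{-1}^2-a_n^2)=0 .
$$
Together with (4), this has two consequences:
$$
\sum_{t=0}^n\int u\,\Delta_t'^2=I_--I_+=-2I_+\le20\lambda b,
$$
$$
\sum_{t=0}^n\int u\,\Delta_t\,\Delta_t'^2\le2\sum_{t=0}^n\int u\,\Delta_t\,(a_{t-1}^2+a_t^2)\le80\lambda b .
$$
Dividing the first by $b^2$ gives the second claim, since $\Lambda=\lambda/b$. Finally, by the Cauchy–Schwarz inequality and (3),
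$$
\sum_{t\ge1}\int\psi_t|u'\psi_t'|\le\Big(\sum_{t\ge1}\int\psi_t\frac{u'^2}u\Big)^{1/2}\Big(\sum_{t\ge1}\int u\,\psi_t\psi_t'^2\Big)^{1/2}\le\Big(4\lambda\cdot\frac{80\lambda}{b^2}\Big)^{1/2}\le18\Lambda .\qquad\square
$$

The second lemma shows how a slowly varying function is used.

**Lemma 10.** *Let $S\subseteq H$, $\xi\ge0$ and $r=G_S\xi$. Let $\psi$ be a Lipschitz function with values in $[0,1]$ that vanishes on $H\setminus S$. Then*
$$
\xi\cdot\Big(\psi-\frac r{4u}\Big)\ \le\ \rho\cdot r+2\,\nu\cdot\psi+\int u\,\psi'^2+4\int\psi\,|u'\psi'| .
$$

*Proof.* Let $g=\max\{0,\psi-r/(4u)\}$. Then $0\le g\le\psi\le1$, so $g$ vanishes on $H\setminus S$. On $S$ we have $Lr=\xi$. By (2),
$$
\xi\cdot\Big(\psi-\frac r{4u}\Big)\le\xi\cdot g=(Lr)\cdot g\le\rho\cdot r+\int r'g' .
$$
On the open set where $g>0$ we have $r=4u(\psi-g)$. On its complement $g'=0$ almost everywhere. Hence, almost everywhere,
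$$
\begin{aligned}
r'g'&=4u(\psi'-g')g'+4u'(\psi-g)g'\\
&=4u(\psi'-g')g'+2u'\,(2\psi g-g^2)'-4g\,u'\psi' .
\end{aligned}
$$
In the last line, the first term is at most $u\psi'^2$ and the third is at most $4\psi|u'\psi'|$. For the middle term, note that $0\le2\psi g-g^2\le\psi^2\le\psi$. So (2) gives
$$
\int u'\,(2\psi g-g^2)'=(\nu-\rho u)\cdot(2\psi g-g^2)\le\nu\cdot\psi .\qquad\square
$$

**Theorem 11.** *For every network and class, and every teacher $T$ of the memoryless learner with $E_T<\infty$, the shuffled teacher satisfies $E_{\tilde T}\le2080\,\Lambda\,E_T$.*

*Proof.* Let $S_t=S(z_t)$. Expectations without a subscript refer to the randomness of $T$. Put
$$
A=\mathbb E[P_{S_n}\cdots P_{S_1}],\qquad \bar P=\frac1n\,\mathbb E\sum_{t=1}^nP_{S_t}.
$$
By Markov's inequality, $|A\delta|_1\le|\delta|_1/4$ for all $\delta\ge0$. In particular, $\tilde T$ refutes every wrong hypothesis with positive probability. Its teaching time is therefore finite. Since $\bar P$ describes one round of $\tilde T$, the series $\sum_j\bar P^j$ converges.

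Fix an initial hypothesis $h\in H$ and define
$$
\nu=\sum_{j\ge0}(2A)^j\Big(e_h+\frac\rho{d_*}\Big),\qquad u=G\nu,\qquad \xi=\frac1n\sum_{j\ge0}\bar P^j\nu .
$$
Then $|\nu|_1\le4$ and $u\ge G\rho/d_*=1/d_*$, so Lemmas 9 and 10 apply. Moreover $A\nu\le\nu/2$. Since $\nu\ge e_h$, the expected time that $\tilde T$ needs from $h$ is
$$
\sum_{j\ge0}|\bar P^je_h|_1\le n\,|\xi|_1 .
$$

Put $r_t=G_{S_t}\xi$. Multiplying the equation $n(I-\bar P)\xi=\nu$ by $G$ and using Lemma 3, we obtain
$$
\mathbb E\sum_tr_t=u .
$$
For each outcome of $S_1,\dots,S_n$, take the functions $\psi_t$ of Lemma 9. Because $\mathbb E[\eta]=A\nu\le\nu/2$, we have
$$
\tfrac12\le\mathbb E\sum_t\psi_t\le1 .
$$
Apply Lemma 10 to $S_t$ and $\psi_t$, sum over $t$, and take expectations. The result is
$$
\Big(\frac12-\frac14\Big)|\xi|_1\ \le\ \rho\cdot u+2|\nu|_1+20\Lambda+72\Lambda\ \le\ 12+92\Lambda\ \le\ 104\Lambda .
$$
Thus $|\xi|_1\le416\Lambda$. The theorem follows from $n\le5E_T$. $\square$

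### 4.2 Classes That Need a Curriculum

We now place a class that rewards order on an arbitrary graph of large resistance. The graph is cut into bands between which the walk rarely moves backwards. A curriculum serves these bands one after the other, whereas independent examples must be spread over all of them at once.

**Lemma 12.** *Consider a graph of maximum degree $D$. Let $m\ge2$ be even and $M=\max\{D,2m\}$. If $M^m\le R$, then $\Gamma\ge m/16$.*

*Proof.* Choose $h_0$ with $G(h_0,h_0)=R$, and let $v=Ge_{h_0}/R$ and $v(c^*)=0$. Then $0\le v\le1=v(h_0)$, and $v$ is superharmonic on $H$. Define the bands
$$
B_i=\{h\in H\mid M^{-i}<v(h)\le M^{1-i}\}\quad(1\le i<m),\qquad B_m=\{h\in H\mid v(h)\le M^{1-m}\},
$$
and put $B_0=\emptyset$ and $B_{m+1}=\{c^*\}$.

A step of the walk raises the band index by at most one. Indeed, if $h'\in H$ is a neighbor of $h$, superharmonicity at $h'$ gives $v(h')\ge v(h)/D\ge v(h)/M$. Also $\rho\cdot v=1/R\le M^{-m}$, so all neighbors of $c^*$ lie in $B_m$.

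Choose the class so that its examples are $z_1,\dots,z_m$, with $S(z_j)=B_{j-1}\cup B_j$, and one further example for each singleton of $H$.

*The cyclic teacher $(z_1,\dots,z_m)$.* Suppose the band index is at least $j$ when $z_j$ arrives. If it exceeds $j$, the learner stays. Otherwise the learner starts at a value $v\le M^{1-j}$ and leaves $B_{j-1}\cup B_j$. Leaving towards a smaller index requires reaching a value $v>M^{2-j}$. By optional stopping, this has probability at most $1/M$. So one pass reaches $c^*$ with probability at least $1-m/M\ge1/2$ from every start. Hence $E_1\le2m$.

*I.i.d. teachers.* An example refuting a member of $B_i$ refutes only members of bands with index at most $i+1$. Therefore one round raises the band index by at most two. Starting from $h_0\in B_1$, the learner must consequently hold a hypothesis from each of the $m/2$ sets $B_{2k-1}\cup B_{2k}$.

Let $q_k$ be the probability that a random example refutes some member of the $k$-th set. The learner keeps its first hypothesis from that set for at least $1/q_k$ rounds in expectation. Every example meets at most two of the sets, so $\sum_kq_k\le2$. The teaching time is thus at least
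$$
\sum_k\frac1{q_k}\ge\frac{(m/2)^2}2=\frac{m^2}8 .
$$
Dividing by $2m$ proves the lemma. $\square$

Theorem 11 and Lemma 12 together give our main result.

**Theorem 13.** *For every graph of maximum degree $D$ and every target vertex,*
$$
\frac{\lambda}{128\,\ln(D+\lambda)}\ \le\ \Gamma\ \le\ \frac{2080\,\lambda}{\ln(1+\lambda)} .
$$
*The upper bound holds for every network.*

*Proof.* The upper bound follows from Theorem 11. For the lower bound let $x=\lambda/\ln(D+\lambda)$. As $\Gamma\ge1$, we may assume $x\ge16$. Since $\ln(D+\lambda)>1/2$, this implies $\lambda\ge x/2\ge8$, and in particular $\kappa\ge4$.

Let $m$ be the largest even integer not exceeding $x/4$. Then $m\ge x/8$ and $2m\le\lambda$, so $M=\max\{D,2m\}\le D+\lambda$. Therefore
$$
M^{m+1}\le(D+\lambda)^{x/2}=e^{\lambda/2}=2\sqrt\kappa\le\kappa\le MR .
$$
Lemma 12 now gives $\Gamma\ge m/16\ge x/128$. $\square$

Inserting the values of $\kappa$ from Sect. 2.1 gives the following. Part (b) parallels Pólya's theorem on recurrence.

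**Corollary 14.**

*(a) On a family of graphs of bounded degree, $\Gamma$ is bounded if and only if $R$ is bounded.*

*(b) For fixed $k$ and $n\to\infty$, the torus $\mathbb Z_n^k$ has*
$$
\Gamma=\Theta\Big(\frac{\log n}{\log\log n}\Big)\ \ (k=1),\qquad
\Gamma=\Theta\Big(\frac{\log\log n}{\log\log\log n}\Big)\ \ (k=2),\qquad
\Gamma=\Theta(1)\ \ (k\ge3).
$$

*(c) The maximum of $\Gamma$ over all graphs with $N$ vertices is $\Theta(\log N/\log\log N)$.*

*(d) On complete graphs, and on the graphs of monomials, $\Gamma$ is bounded by an absolute constant.*

## 5 Finding Nearly Optimal Teachers

We return to arbitrary memory size and ask how a good teacher can be computed. The greedy teacher of [3] maximizes the probability of success in the next round, and its ratio is unbounded already on the complete graph [3, Fact 18]. Lemma 6 suggests reducing the energy greedily instead.

> *Input:* Class $\mathcal C$, target $c^*$, a graph on $\mathcal C$, memory size $\mu$.
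>
> 1. $A:=I$; $\alpha:=$ the empty list.
> 2. **while** $\max_h|Ae_h|_1>1/2$ **do**
>    - $\delta:=A\mathbf 1/N$;
>    - choose a lesson $y$ maximizing $\big(\|\delta\|^2-\|P_y\delta\|^2\big)/|y|$;
>    - $A:=P_yA$; append $y$ to $\alpha$.
> 3. **Output** the cyclic teacher $T$ that repeats $\alpha$.

**Theorem 15.** *The algorithm runs in time polynomial in $N$, $\mu$ and $|X|^\mu$. Its output satisfies*
$$
E_\mu\le E_T\le2|\alpha|=O(\log N)\cdot E_\mu .
$$
*On symmetric graphs the factor $O(\log N)$ can be replaced by $O(\lambda)$. The hidden constants are absolute. In particular, the ratio is an absolute constant for the learners of [2, 3], whatever their memory size.*

*Proof.* Let $\theta=544E_\mu$. Inside the loop we have $\delta\ge0$ and $\delta\ne0$. Apply Lemma 6 to teachers whose teaching time approaches $E_\mu$. As there are finitely many lessons, the maximum in Step 2 is at least $\|\delta\|^2/\theta$. So the chosen lesson satisfies
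$$
\|P_y\delta\|^2\le(1-|y|/\theta)\,\|\delta\|^2 ,
$$
which also forces $|y|\le\theta$. By (1), the current vector $\delta=A\mathbf 1/N$ always satisfies
$$
|\delta|_1\le\sqrt\kappa\,e^{-|\alpha|/(2\theta)} .
$$
Clearly $\max_h|Ae_h|_1\le N|\delta|_1$. The loop therefore ends with
$$
|\alpha|\le\theta\,\big(1+\ln(4N^2\kappa)\big),
$$
and we recall that $\kappa<N^2$. On a symmetric graph, Lemma 2(b) gives $\max_h|Ae_h|_1\le2|\delta|_1$. In that case the loop ends with $|\alpha|\le\theta\,(1+\ln(16\kappa))$.

By Lemma 2(a), each pass through $\alpha$ succeeds with probability at least $1/2$, whatever the hypothesis and memory at its beginning. Hence $E_T\le2|\alpha|$.

It remains to bound the running time. Cycling through at most $N-1$ examples that together refute all of $H$ forces at least one step of the walk per pass until the target is reached. Expected hitting times in a graph are at most $N^3$. So $E_\mu\le N^4$, and the number of iterations is polynomial. A lesson is determined by its length and at most $2\mu-1$ examples. All matrices involved are products of polynomially many rational matrices of polynomial bit size. $\square$

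Neither the logarithmic ratio nor the restriction to fixed memory size can be removed in polynomial time, unless $\mathcal P=\mathcal{NP}$. We use the theorem of Dinur and Steurer [8] that, for every $\varepsilon>0$, approximating SET-COVER on $n$ elements within $(1-\varepsilon)\ln n$ is $\mathcal{NP}$-hard.

**Fact 16.**

*(a) For all fixed $\mu$ and $\varepsilon>0$, it is $\mathcal{NP}$-hard to find, on a given graph, a cyclic teacher within a factor $(1-\varepsilon)\ln N$ of the best cyclic teacher.*

*(b) If $\mu$ is part of the input, it is $\mathcal{NP}$-hard to approximate $E_\mu$ within any constant factor, even on complete graphs.*

*Proof.* (a) Given a SET-COVER instance, take a star whose center is $c^*$ and whose leaves are the elements. Let the examples refute the given sets and the singletons. A refuted learner moves straight to $c^*$. So the teaching time of a cyclic teacher is the length of its shortest prefix that covers all leaves. Singletons can be replaced by given sets containing them. Thus the optimum equals the size of a smallest cover, and every teacher yields a cover no larger than its teaching time.

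(b) Suppose we want to know whether there is a cover by $k$ sets. Replace each element by $K>k$ copies, add the singletons, and use the complete graph with $\mu=k$. If such a cover exists, then $E_\mu\le k$. Otherwise any $k$ examples leave at least $K-k$ wrong hypotheses consistent. Each round then succeeds with probability at most $1/(K-k)$, and so $E_\mu\ge K-k$. Taking $K$ to be a large multiple of $k$ completes the proof. $\square$

**Conclusion.** For memoryless learners that search by a reversible walk, ordering the examples gains at most a factor $O(\lambda/\ln(1+\lambda))$ over independent sampling, and every graph of bounded degree carries a class that attains this factor. For larger memories, independent lessons lose at most a factor $O(\lambda)$, and a greedy rule finds nearly optimal cyclic teachers. We have not optimized the constants. It remains open whether the sharper factor holds for lessons with a constant independent of $\mu$, and how large the gain is on a non-symmetric network when the initial hypothesis is known.
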